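# A Short Global Convergence Proof for a Derivative-Free Cubic Regularization Algorithm with a Corrected Filter Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wang, and Zhu state that their derivative-free filter algorithm for box constrained optimization drives a criticality measure to zero. With the filter rule as printed, this is false: we give a one-dimensional example that satisfies all their hypotheses and cycles. We prove their conclusion under the usual filter rule, which records the current point whenever the accepted step fails the decrease test for the objective. The result concerns infinite runs and, like the original proof, reads the acceptance tests at the new iterate. It needs only part of the original assumptions: smoothness, boundedness, and divergence of the regularization parameter when the step size tends to zero. The proof consists of two short lemmas.

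## 1. Introduction

We consider the problem

$$\min f(y)\quad\text{s.t.}\quad y\in\Omega=\{y\in\mathbb R^n: l\le y\le u\},\tag{1}$$

where $f$ is smooth, only its values can be computed, and some bounds may be infinite. He, Wang, and Zhu [1] proposed for (1) a projected adaptive cubic regularization algorithm with a filter, called PFARC. Their main result, Theorem 1 of [1], says that under five assumptions the model criticality measure $\bar\kappa_k$ tends to zero on every infinite run.

That statement is false as printed, because the printed filter never records an accepted step (Theorem 2 below). We therefore prove it with the filter rule corrected (Theorem 1). We keep the full limit, add no assumption on $f$ or the models, and drop their Assumption 4 and the lower bound on the regularization parameter. Under the same assumptions, the proof also covers every run of the printed algorithm for which the conclusion is true (Corollary 1). We do not treat the local convergence results of [1].

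Section 2 discusses earlier work, and Section 3 describes the algorithm and the two filter rules. Section 4 contains the proof and Section 5 the counterexample.

## 2. Literature Review

Adaptive cubic regularization was developed by Cartis, Gould, and Toint [2]. Huang and Zhu [3] gave a derivative-free version for bound constraints, and Li and Zhu [4] combined a line search filter with an affine scaling trust-region method. PFARC draws on both. Filters are due to Fletcher and Leyffer [5], and Gould, Sainvitu, and Toint [6] used them with the gradient in place of a constraint violation.

The closest argument to ours is the feasibility proof of Wächter and Biegler [7]. It treats finitely many filter augmentations, then infinitely many, and then interlaces two subsequences. The proof in [1] follows this pattern, as does the recent analysis in [8], and the framework of [7] is also the basis of [9]. Karas, Oening, and Ribeiro [10] obtain feasibility of all accumulation points for a different, slanting filter. Besides its filter argument, [1] uses a Cauchy decrease estimate and an analysis of the ratio of actual to predicted reduction. We know of no other proof or correction of its theorem.

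We borrow the corrected rule from [7], together with the device of passing to the first index at which the filter is augmented. The step bound in Lemma 1 is essentially that of [2]. It is also well known that filters are needed to prevent cycling [7]; our example shows that cycling does occur under the hypotheses of [1].

Two observations shorten the proof.

1. When the regularization parameter is large, neither acceptance test can hold unless the scaled gradient is small. This removes the Cauchy estimate and the ratio analysis.
2. Along a subsequence that attains the *upper limit* of the scaled gradient norm, late iterates can pass late filter entries only by lowering $f$. This removes the case distinction on the number of augmentations.

### 2.1. Notations

Norms are Euclidean, and $P_\Omega$ is the projection onto $\Omega$. We write $f_k=f(y_k)$. The model $m_k$ has gradient $g_k$ and Hessian $H_k$ at $y_k$. The true and model criticality measures are

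$$\kappa_k=\|y_k-P_\Omega(y_k-\nabla f(y_k))\|,\qquad \bar\kappa_k=\|y_k-P_\Omega(y_k-g_k)\|.$$

## 3. Development of the Algorithm

The models are fully quadratic on balls $B(y_k,\delta_k)$. We need only the resulting bounds

$$\|g_k-\nabla f(y_k)\|\le\kappa_{eg}\delta_k^2,\qquad\|H_k-\nabla^2f(y_k)\|\le\kappa_{eh}\delta_k,\tag{2}$$

with constants independent of $k$.

Fix $\mu>0$. Put $v_j(y,g)=1$ if both bounds on the $j$th variable are infinite, and otherwise

$$v_j(y,g)=\min\{y_j-l_j+\mu\max(0,-g_j),\ u_j-y_j+\mu\max(0,g_j)\}.\tag{3}$$

Define

$$\bar D_k=\operatorname{diag}v(y_k,g_k),\qquad h_k=\bar D_kg_k,\qquad c_k=\|h_k\|.$$

For a step size $\alpha_k$, let $t_k=\eta_f\alpha_kc_k^2$. The two acceptance tests, numbered (9) and (10) in [1], are

$$c_{k+1}\le(1-\eta_h)c_k,\tag{T1}$$

$$f_{k+1}\le f_k-t_k.\tag{T2}$$

### 3.1. Initialization Step

Choose $y_0\in\operatorname{int}\Omega$, $\sigma_0>0$, and a radius in $(0,1]$. Choose $\gamma,\gamma_3,\eta_f,\eta_h\in(0,1)$ and $0<\gamma_1\le\gamma_2<1$. The initial filter $\mathcal F_0$ consists of the pairs $(c,\phi)$ with $c$ at least a given bound.

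### 3.2. Main Step

*Step 1.* Build a fully quadratic interpolation model on $B(y_k,\delta_k)$. Stop if $\bar\kappa_k=0$.

*Step 2.* Let $d_k$ minimize
$$\varphi_k(d)=g_k^Td+\tfrac12d^TH_kd+\tfrac13\sigma_k\|d\|^3\quad\text{subject to } y_k+d\in\Omega.$$

*Step 3.* Backtrack from $\alpha_k=1$ until the new point is accepted by the filter and satisfies (T1) or (T2). The step is $s_k=\theta_k\alpha_kd_k$. The factor $\theta_k\in(0,1]$ keeps the point interior and equals $1$ if $y_k+\alpha_kd_k$ is already interior.

*Step 4.* If $\delta_k>\min\{\bar\kappa_k,\|s_k\|\}$, multiply the radius by $\gamma_3$ and repeat Steps 1–3.

*Step 5.* Set $y_{k+1}=y_k+s_k$ and $\rho_k=(f_k-f_{k+1})/(-\varphi_k(s_k))$. Let $\sigma_{k+1}$ be $\sigma_k/\gamma$ if $\rho_k<\gamma_1$, $\gamma\sigma_k$ if $\rho_k>\gamma_2$, and $\sigma_k$ otherwise.

*Step 6.* Update the filter and carry the radius over to the next iteration.

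We distinguish two filter rules.

**Printed rule** ([1], the text after (10), and Step 8). The filter accepts any point that satisfies (T1) or (T2). It is augmented only when both tests fail.

**Corrected rule.** The filter accepts a point only if its pair $(c,f)$ lies outside $\mathcal F_k$. If (T2) fails for the accepted step, then

$$\mathcal F_{k+1}=\mathcal F_k\cup\{(c,\phi):c\ge(1-\eta_h)c_k,\ \phi\ge f_k-t_k\}.$$

Otherwise $\mathcal F_{k+1}=\mathcal F_k$.

Under the corrected rule, whenever (T2) fails at iteration $i$, every $k>i$ satisfies

$$c_k\le(1-\eta_h)c_i\quad\text{or}\quad f_k\le f_i-t_i.\tag{F}$$

For $k=i+1$ this follows from (T1), and for larger $k$ from the filter test. The proof in [1] itself uses filter entries in this way, in passing from its (62) to its (63), although its formula (11) has the inequalities reversed.

*Remark 1.* All quantities with index $k$ denote their final values after Step 4. As in the proofs of [1] (see (50) and (63) there), the tests and the filter refer to the point that becomes $y_{k+1}$. Like [1], we assume that the run is infinite and make no claim that the inner loops always terminate.

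*Remark 2.* Apart from (2), the tests, and (F), the proof uses only

$$\varphi_k(d_k)\le0,\qquad\delta_k\le\min\{1,\bar\kappa_k,\|s_k\|\},\qquad\|s_k\|\le\alpha_k\|d_k\|\le\|d_k\|,\qquad\sigma_{k+1}\ge\gamma\sigma_k.\tag{4}$$

It therefore also covers the inexact steps with Cauchy decrease allowed in Remark 1 of [1].

## 4. Global Convergence Analysis

We list the assumptions of [1] with their original numbers.

*Assumption 1.* All iterates lie in $\mathcal L=\{y\in\Omega:f(y)\le f(y_0)\}$.

*Assumption 2.* The function $f$ is of class $C^2$ and bounded below, and $\nabla f$ has Lipschitz constant $L_g$.

*Assumption 3.* On $\mathcal L$, the norms of the scaling matrices, of $\nabla f$, and of $\nabla^2f$ are at most $\kappa_D$, $\kappa_g$, and $\kappa_h$, respectively.

*Assumption 4.* For some $\kappa_\theta\in(0,1)$, $\|\nabla\varphi_k(d_k)\|\le\kappa_\theta\min\{1,\|d_k\|\}\|g_k\|$.

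*Assumption 5.* (a) $\sigma_k\ge\sigma_{\min}>0$. (b) $\sigma_k\to\infty$ along any subsequence on which $\alpha_k\to0$.

Part (b) is worded for subsequences because the proof of Theorem 1 in [1] applies it to them. Assumptions 4 and 5(a) are not used in this section, and every run considered is infinite.

Assumptions 1 and 3, with (2) and $\delta_k\le1$, give

$$\|g_k\|\le\kappa_{ng}:=\kappa_g+\kappa_{eg},\qquad\|H_k\|\le\kappa_H:=\kappa_h+\kappa_{eh},\qquad c_k\le\kappa_D\kappa_{ng}.$$

**Lemma 1.** *Let Assumptions 1–3 hold, with either filter rule. If $\sigma_k\to\infty$ along an infinite index set $K$, then $c_k\to0$ along $K$.*

*Proof.* All limits are taken along $K$. For every $k$, the inequality $\varphi_k(d_k)\le0$ gives

$$\tfrac13\sigma_k\|d_k\|^2\le\kappa_{ng}+\tfrac12\kappa_H\|d_k\|.$$

Since $\sigma_{k+1}\ge\gamma\sigma_k\to\infty$, both $d_k$ and $d_{k+1}$ tend to zero. By (4), so do $s_k$, $\delta_k$, and $\delta_{k+1}$. Hence, by (2),

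$$e_k:=\|g_{k+1}-g_k\|\le\kappa_{eg}(\delta_k^2+\delta_{k+1}^2)+L_g\|s_k\|\to0.$$

By (3), $\|\bar D_{k+1}-\bar D_k\|\le\|s_k\|+\mu e_k$. If (T1) holds at $k$, then

$$\eta_hc_k\le\|h_{k+1}-h_k\|\le\kappa_De_k+\kappa_{ng}(\|s_k\|+\mu e_k).$$

If (T2) holds at $k$, then

$$\eta_fc_k^2\le\frac{f_k-f_{k+1}}{\alpha_k}\le\frac{\kappa_g\|s_k\|+\frac12L_g\|s_k\|^2}{\alpha_k}\le\kappa_g\|d_k\|+\tfrac12L_g\|d_k\|^2.$$

One of the tests holds at each $k$, and both bounds tend to zero. ∎

**Lemma 2.** *Let Assumptions 1–3 hold, with the corrected rule. If $c_*=\limsup c_k>0$ and $c_k\to c_*$ along an infinite index set $K$, then $\sum_{k\in K}\alpha_k<\infty$.*

*Proof.* Fix $b$ with $(1-\eta_h)c_*<b<c_*$. After removing finitely many indices from $K$, we have

$$(1-\eta_h)c_i<b<c_k\qquad\text{for all } i\ge\min K \text{ and } k\in K.\tag{5}$$

Let $k<k'$ be consecutive elements of $K$. We claim that

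$$f_{k'}\le f_k-t_k.\tag{6}$$

This is clear if (T2) holds at all of $k,\dots,k'-1$. Otherwise, let $i$ be the first of these indices at which it fails. By (5), the first alternative of (F) is false for $i$ and $k'$. Therefore

$$f_{k'}\le f_i-t_i\le f_k-(t_k+\dots+t_i)\le f_k-t_k.$$

Summing (6) over $K$ gives $\eta_fb^2\sum_{k\in K}\alpha_k\le f_{\min K}-\inf f<\infty$. ∎

**Theorem 1.** *Let Assumptions 1–3 and 5(b) hold. Suppose that PFARC with the corrected rule, read as in Remark 1, generates an infinite sequence. Then*

$$\lim_{k\to\infty}\|h_k\|=\lim_{k\to\infty}\bar\kappa_k=\lim_{k\to\infty}\kappa_k=0.$$

*In particular, every limit point of $\{y_k\}$ is a KKT point of (1).*

*Proof.* Suppose that $c_*=\limsup c_k>0$, and choose $K$ along which $c_k\to c_*$. Along $K$, Lemma 2 gives $\alpha_k\to0$, Assumption 5(b) gives $\sigma_k\to\infty$, and Lemma 1 gives $c_k\to0$. This is a contradiction, so $h_k\to0$.

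It remains to compare the measures. Fix $k$ and a coordinate $j$ with $g:=[g_k]_j\ne0$; the other coordinates contribute nothing to $h_k$ or $\bar\kappa_k$. Let $r\in[0,\infty]$ be the distance from $[y_k]_j$ to its bound in the direction $-g$. The $j$th component of $y_k-P_\Omega(y_k-g_k)$ has modulus $\pi=\min\{r,|g|\}$.

If both bounds are infinite, then $|[h_k]_j|=\pi$. Otherwise (3) gives $v_j\ge\min\{r,\mu|g|\}$, so $|[h_k]_j|\ge\min\{1,\mu\}\pi^2$. Thus $h_k\to0$ implies $\bar\kappa_k\to0$.

Finally, $P_\Omega$ is nonexpansive, so (2) and (4) give $\kappa_k\le\bar\kappa_k+\kappa_{eg}\bar\kappa_k^2\to0$. The statement on limit points follows by continuity. ∎

*Remark 3.* In its (20), [1] also allows $\bar\kappa_k$ to be any criticality measure with $\bar\beta_1\bar\kappa_k\le\|h_k\|$ for some $\bar\beta_1>0$. For such a measure, $\bar\kappa_k\to0$ is immediate from $h_k\to0$.

*Remark 4.* In an implementation, the value of $c_{k+1}$ used to accept $y_{k+1}$ may change when the next model is refined. The proof tolerates any discrepancy that tends to zero. It adds $o(1)$ to the (T1) bound in Lemma 1, and the tested values also satisfy $c_k>b$ in (5) for large $k\in K$.

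The same proof applies to the printed algorithm, with (F) as a hypothesis.

**Corollary 1.** *Let Assumptions 1–3 and 5(b) hold for an infinite run with the printed rule, read as in Remark 1. Then $\bar\kappa_k\to0$ if and only if the following condition holds: for each $\varepsilon>0$ there is $k_0$ such that (F) is satisfied whenever $k>i\ge k_0$, $c_k\ge\varepsilon$, and (T2) fails at $i$.*

*Proof.* The filter rule entered the proof only through (F) in Lemma 2, for large $i$ and for $c_k>b$. Taking $\varepsilon=b$ proves sufficiency.

Conversely, in the notation of the last proof, $v_j\le\min\{r,\kappa_D\}$. Hence $|[h_k]_j|\le\max\{\kappa_D,\kappa_{ng}\}\pi$. If $\bar\kappa_k\to0$, then $c_k\to0$, and the condition holds vacuously. ∎

The condition holds if (T1) is satisfied at all late iterations, and also if (T2) is. These are the two cases argued in Lemma 5 of [1]. That argument omits runs that keep switching between the tests, and on such runs the printed theorem can fail.

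## 5. Analysis of a Counterexample

We use the parameters of the experiments in [1], namely initial radius $1/2$ and

$$\sigma_0=1,\qquad\gamma=0.6,\qquad\gamma_1=0.3,\qquad\gamma_2=0.7,\qquad\eta_f=\eta_h=0.8.$$

The constant $\mu>0$ is arbitrary.

**Theorem 2.** *With these parameters and $\Omega=[-10,10]$, there is an $f\in C^\infty(\mathbb R)$ for which PFARC with the printed rule generates the sequence $3,1,-1,1,-1,\dots$. Assumptions 1–5 hold, and $\bar\kappa_k=\kappa_k\ge4$ for all $k$.*

*Proof.* Let $\psi$ be a smooth function that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. With the coefficients of Table 1, put

$$f(y)=\sum_{p\in\{3,1,-1\}}\psi(y-p)\Big(F_p+G_p(y-p)+\tfrac12B_p(y-p)^2\Big).$$

**Table 1: Data of the cycling run.**

| $p$ | $F_p$ | $G_p$ | $B_p$ | $\sigma$ | $d$ | $\varphi(d)$ | range of $c$ | $\bar\kappa$ |
|---|---|---|---|---|---|---|---|---|
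| $3$ | $400000$ | $50$ | $23$ | $1$ | $-2$ | $-154/3$ | $[350,650]$ | $13$ |
| $1$ | $0$ | $30$ | $13.8$ | $0.6$ | $-2$ | $-30.8$ | $[270,330]$ | $11$ |
| $-1$ | $2000$ | $-4$ | $0$ | $1$ | $2$ | $-16/3$ | $[36,44]$ | $4$ |

Within distance $1/2$ of each $p$, the function $f$ is a polynomial of degree at most two, so the interpolation models are exact. In each row $\varphi$ is strictly convex and $G_p+B_pd+\sigma|d|d=0$. Hence the listed $d$ is the unique solution in Step 2.

The ranges of $c$ follow from $10-|p|\le v\le10+|p|$. All three points are interior and $1/2\le\min\{\bar\kappa,|d|\}$. Thus unit steps have $\theta_k=1$ and do not trigger Step 4.

The unit step is accepted in each of the three cases.

- **From $3$ to $1$.** Test (T2) holds, since $400000\ge0.8\cdot650^2$. Here $\rho>\gamma_2$, so $\sigma$ becomes $0.6$.
- **From $1$ to $-1$.** Test (T1) holds, since $44\le0.2\cdot270$. Here $\rho<0$, so $\sigma$ becomes $1$.
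- **From $-1$ to $1$.** Test (T2) holds, since $2000\ge0.8\cdot44^2$. Here $\rho=375$, so $\sigma$ returns to $0.6$.

The filter is never augmented, so the last two steps repeat forever.

Assumption 1 holds because $f_k\le f_0$. Assumptions 2 and 3 hold because $f$ is smooth with compact support and $v\le20$ on $\Omega$. Assumption 4 holds because $\varphi_k'(d_k)=0$. Assumption 5 holds because $\sigma_k\ge0.6$ and $\alpha_k=1$ for all $k$. ∎

The example does not depend on the conventions of Remark 1, since no step is shortened and no model is refined. If (T1) at the trial point $-1$ is evaluated with the model built at $1$, the tested value is at most $11\cdot2.4<54$, and the step is still accepted. Also, $c_k<c_0$ for all $k\ge1$, so an initial filter bound of at least $c_0$ does not interfere.

The corrected rule breaks the cycle. It records the point $1$ when the step to $-1$ fails (T2), and then refuses the return to $1$.
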